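\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm}

\newcommand{\Dp}{\nabla_{+}}
\newcommand{\Dm}{\nabla_{-}}
\newcommand{\Uh}{\mathcal{U}_h}
\newcommand{\Vh}{\mathcal{V}_h}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bs}{\bm{\sigma}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}
\title{Explicit and asymptotically exact stability constants for the discrete Stokes formulation of CRVPINN}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Stability constants of the CRVPINN Stokes formulation}
\institute{}
\maketitle

\begin{abstract}
In Collocation-based Robust Variational Physics-Informed Neural Networks (CRVPINN), an inf-sup constant converts the loss into an error bound. For the Stokes equations on an $N\times N$ grid, this constant $\gamma_N$ is known to stay away from zero, and it was at least $1/8$ in the reported computations. We prove that $\gamma_N>1/9$ on every grid. We also prove that $\gamma_N$ converges, and we identify the limit through a one-dimensional variational problem. The limit lies between $0.1218$ and $0.12497$, so the bound $1/8$ fails on all sufficiently fine grids. The discrete Babu\v{s}ka--Aziz constant converges as well, to a value strictly below that of the continuous problem. Finally, we extend the formulation to the cube of any dimension $d$ and show that its inf-sup constant has the exact order $d^{-2}$, uniformly in the grid size.
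\keywords{Robust Variational Physics-Informed Neural Networks \and Collocation Methods \and Stokes Equations \and Inf-sup constant}
\end{abstract}

\section{Introduction}

Physics-Informed Neural Networks (PINNs)~\cite{raissi} approximate the solution of a differential equation by minimizing its residual at collocation points. Variational PINNs~\cite{kharazmi} use a weak residual instead, and Robust Variational PINNs~\cite{rojas} measure it in the dual norm of the test space. If the underlying form has continuity constant one and inf-sup constant $\gamma$, the resulting loss satisfies
\begin{equation}\label{eq:robust}
\sqrt{\mathcal L(\theta)}\le\|u_\theta-u_{\rm exact}\|\le\gamma^{-1}\sqrt{\mathcal L(\theta)}.
\end{equation}
To certify a trained network with this estimate, one needs a value of $\gamma$.

The CRVPINN method of \L{}o\'s et al.~\cite{los} builds such a loss from finite differences. For the Stokes equations it uses the adjoint graph norm of~\cite{roberts}. The inf-sup constant $\gamma_N$ was studied only numerically in~\cite{los}, and it was at least $1/8$ for every grid size tested. S\l{}u\.zalec et al.~\cite[Theorem~2]{source} then derived a lower bound independent of $N$ on the unit square. That bound has no numerical value, because it depends on a discrete Babu\v{s}ka--Aziz inequality which is stated there without proof.

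Mesh-independent inequalities of this type, for staggered and for one-sided differences, were proved by Shin and Strikwerda~\cite{shin}. For staggered grids, Aristov and Chizhonkov~\cite{aristov} computed the constants numerically, and Pimanov et al.~\cite{pimanov} expressed the pressure Schur complement as a boundary correction of the identity. For the continuous problem on the square, Liu~\cite{liu} recently proved that the inf-sup constant of the divergence satisfies $\beta^2=\frac12-\frac1\pi=0.1816\ldots$, answering a question left open in~\cite{ccdl}. To our knowledge, neither an explicit bound for $\gamma_N$ nor its limit has been established.

In this paper we obtain both (Theorem~\ref{thm:main}). On every grid,~\eqref{eq:robust} holds with $9$ in place of $\gamma^{-1}$. On all sufficiently fine grids it fails with $8$. The limit of $\gamma_N$ is an explicit function of a number $\lambda_*\in[0.14,\,0.1441]$, defined in~\eqref{eq:lstar}. This number, rather than $\frac12-\frac1\pi$, is also the limit of the squared discrete Babu\v{s}ka--Aziz constants. We then determine the order of both constants in any dimension (Theorem~\ref{thm:dim}).

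The planar proof uses a discrete version of the passage to conjugate harmonic functions due to Horgan and Payne~\cite{hp}, see also~\cite{cd}. As in~\cite{pimanov}, the problem is reduced to the boundary. We estimate the reduced problem by the classical Schur test, which is also used, for a different matrix, in~\cite{liu}. We pass to the limit with the IMS localization formula of spectral theory. All decimal numbers in the proofs are evaluations of the explicit expressions shown.

\section{Mathematical framework}

Let $d\ge2$, $N\ge2$, $h=1/N$ and $n=N-1$. We label the collocation points of $[0,1]^d$ by $i\in\{0,\dots,N\}^d$, and write $B=\{1,\dots,n\}^d$ for the interior ones. As in~\cite{source}, $D_h$ is the space of grid functions with the product $(u,v)_h=h^d\sum_iu_iv_i$, and $D_{0,h}$ consists of those supported in $B$. The operators $\Dp,\Dm$ are the forward and backward difference quotients, set to zero where undefined, and $\|u\|_{\nabla,h}=\|\Dm u\|_h$. Symbols without subscripts, namely $(\cdot,\cdot)$, $\|\cdot\|$, $\nabla$ and $\dv$, refer to unweighted sums and undivided backward differences.

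For $\bu\in D_{0,h}^d$ we have
\begin{equation}\label{eq:basic}
\|\Dm\cdot\bu\|_h\le\|\bu\|_{\nabla,h},\qquad 16\|\bu\|_h^2\le\|\bu\|_{\nabla,h}^2 .
\end{equation}
The first inequality follows from the Fourier transform on $\mathbb Z^d$. The second holds because the lowest Dirichlet eigenvalue is $4dN^2\sin^2\frac{\pi}{2N}\ge8d$. For $d=2$ put $(\curl\bu)_{ij}=u_2(i+1,j)-u_2(i,j)-u_1(i,j+1)+u_1(i,j)$ for $0\le i,j<N$. The Fourier transform then gives
\begin{equation}\label{eq:divcurl}
\|\nabla\bu\|^2=\|\dv\bu\|^2+\|\curl\bu\|^2 .
\end{equation}

For $0\le k<N$ let
\[
a_k=2\sin\frac{k\pi}{2N},\qquad x_k=a_k^2,\qquad \mu_0=\frac2N,\qquad \mu_k=\frac{4-x_k}{N}\quad(k\ge1).
\]
Let $\mu^+$ and $\mu^-$ be the sums of $\mu_k\delta_{x_k}$ over even and over odd $k$. Equivalently, take the $N$ angles $\theta=l\pi/N$, $0\le l<2N$, of the given parity, and put mass $(4-y)/(2N)$ at $y=2-2\cos\theta$. Hence $\mu^\pm$ are probability measures, and as $N\to\infty$ both converge weakly to
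\[
d\mu(y)=\frac1{2\pi}\sqrt{\frac{4-y}{y}}\,dy\qquad\text{on }(0,4).
\]
For $0<x<4$ define
\begin{gather*}
t(x)=\sqrt{\frac{x}{4-x}},\qquad z(x)=\sqrt{\frac{x}{4+x}},\qquad \eta(x)=2\arsinh\frac{\sqrt x}{2},\\
m(x)=\int\frac{d\mu(y)}{x+y},\qquad c(x)=\int\frac{d\mu(y)}{(x+y)^2},
\end{gather*}
and define $m^\pm,c^\pm$ in the same way from $\mu^\pm$. Note that $z=\tanh(\eta/2)$, $z/t=\sqrt{1-2z^2}$ and $t_k:=t(x_k)=\tan\frac{k\pi}{2N}$.

\begin{lemma}\label{lem:m}
Let $T=\coth(N\eta/2)$. Then $m=\frac12(z^{-1}-1)$, $m^\pm=\frac12(T^{\pm1}z^{-1}-1)$ and $c=z/x^2$. Moreover $m^-\le m\le m^+$ and
\[
c^+-c\ge\frac{m^+-m}{4x},\qquad x^2(c-c^-)\le(2z+Nx)e^{-N\eta}.
\]
\end{lemma}

\begin{proof}
We have $(x+2-2\cos\theta)^{-1}=(x(x+4))^{-1/2}\sum_{j\in\mathbb Z}e^{-|j|\eta}e^{\mathrm ij\theta}$. The average of this function over the $N$ angles of one parity is $T^{\pm1}(x(x+4))^{-1/2}$. Since $\frac{4-y}{x+y}=\frac{x+4}{x+y}-1$, this gives $m^\pm$, and in the limit $m$ and $c=-m'$. With $E=e^{N\eta}$ we get $m^\pm-m=\pm1/(z(E\mp1))$. Differentiating, with $(1/z)'=-2c$ and $\eta'=z/x$, we find
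\[
\pm(c^\pm-c)=\frac{2c}{E\mp1}+\frac{NE}{x(E\mp1)^2}.
\]
Both inequalities follow, the first because $2cz=2/(x(x+4))\ge1/(4x)$. \qed
\end{proof}

\begin{lemma}\label{lem:power}
Let $K_1=2/\pi$, $K_{4/3}=2/3$ and $K_{3/2}=1/\sqrt2$. For these three exponents $r$,
\begin{align}
\int\frac{t(y)^r\,d\mu(y)}{(x+y)^2}&=K_r\,z(x)^r c(x),\label{eq:power}\\
\int\Big(1-\frac{t(y)^r}{t(x)^r}\Big)\frac{d\mu(y)}{(x+y)^2}&=\Lambda_r(x)\,\frac{1+m(x)}{x},\label{eq:Lambda}
\end{align}
where $\Lambda_r=\frac{1-z}{2}\big(1-K_r(1-2z^2)^{r/2}\big)$. Furthermore, $\Lambda_1\ge0.129$ and $\Lambda_{4/3}\ge0.14$ on $(0,4)$, and $\Lambda_1\ge0.16$ on $(0,0.04]$.
\end{lemma}

\begin{proof}
In the variable $s=t(y)$ we have $d\mu=\frac4\pi(1+s^2)^{-2}ds$ and $x+y=(x+4)(z^2+s^2)/(1+s^2)$. This gives~\eqref{eq:power} with
\[
K_r=\frac4\pi\int_0^\infty\frac{s^r\,ds}{(1+s^2)^2}=\frac{1-r}{\cos(\pi r/2)},
\]
read as a limit for $r=1$. Identity~\eqref{eq:Lambda} follows from $c=\frac{1-z}{2}\cdot\frac{1+m}{x}$.

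Let $w=1-2z^2$, where $0<z<1/\sqrt2$. For $\kappa>0$ we have $w^{1/2}\le\frac12(\kappa+w/\kappa)$ and $w^{2/3}\le\frac13(\kappa^2+2w/\kappa)$. So $2\Lambda_1$ and $2\Lambda_{4/3}$ are bounded below by cubics $(1-z)(A_0+A_1z^2)$ with $A_1>0$. Such a cubic is concave for $z\ge1/3$. For $\kappa=1$ it is decreasing, since then $A_1\le3A_0$. It therefore suffices to evaluate the cubics at the endpoints of the following intervals.
\[
\begin{array}{c|c|c|c}
\ r\ &\ \kappa\ &\text{interval of }z&\text{smaller endpoint value}\\\hline
1&1&[0,0.5]&0.2612\ldots\\
1&1/2&[0.5,0.65]&0.2597\ldots\\
1&1/3&[0.65,1/\sqrt2]&0.2610\ldots\\\hline
4/3&1&[0,0.45]&0.2823\ldots\\
4/3&3/4&[0.45,0.62]&0.2804\ldots\\
4/3&1/2&[0.62,0.68]&0.2807\ldots\\
4/3&2/5&[0.68,1/\sqrt2]&0.2818\ldots
\end{array}
\]
Finally, $x\le0.04$ implies $z\le0.1$ and $\Lambda_1\ge0.45(1-2/\pi)>0.16$. \qed
\end{proof}

\begin{lemma}\label{lem:quad}
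Let $N\ge3$, $\vartheta=\pi/N$ and $J=K_1zc$. Then
\begin{gather*}
\sum_{l\ge2\ \rm even}\frac{\mu_lt_l}{(x+x_l)^2}\le J(x),\\
\sum_{l\ge3\ \rm odd}\frac{\mu_lt_l}{(x+x_l)^2}\le J(x)-\frac{\sin\vartheta}{N}\cdot\frac{1+2\cos\vartheta}{1+\cos\vartheta}\cdot\frac{1}{x\big(x+(2+\sec\vartheta)x_1\big)} .
\end{gather*}
\end{lemma}

\begin{proof}
Let $g(y)=(x+y)^{-2}$, so that $J=\frac1{2\pi}\int_0^4g$. Put $y_j=2-2\cos(j\vartheta)/\cos\vartheta$ and $\omega=1/(2N\tan\vartheta)$. The interval $[y_{l-1},y_{l+1}]$ has midpoint $x_l$ and length $\mu_lt_l/\omega$. By convexity, $\mu_lt_lg(x_l)\le\omega\int_{y_{l-1}}^{y_{l+1}}g$ for $l\ge2$. Since $y_1=0$, the two sums are at most $\omega\int_0^{y_N}g$ and $\omega\int_{y_2}^{y_N}g$. As $g$ decreases and $y_N\ge4$,
\[
\omega\int_0^{y_N}g\le\frac{\omega y_N}{4}\int_0^4g=\frac{\cot(\vartheta/2)}{4N}\int_0^4g\le J .
\]
The term subtracted in the statement is $\omega\int_0^{y_2}g$, because $y_2=(2+\sec\vartheta)x_1$. \qed
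\end{proof}

For bounded measurable functions $\varphi,\psi$ on $(0,4)$ that vanish near $0$, let
\begin{equation}\label{eq:forms}
\begin{aligned}
\cE(\varphi,\psi)&=\iint\frac{(\varphi(x)-\psi(y))^2}{(x+y)^2}\,d\mu(x)\,d\mu(y),\\
\cM(\varphi,\psi)&=\iint\Big(\frac{\varphi(x)^2}{x}+\frac{\psi(y)^2}{y}\Big)\Big(1+\frac1{x+y}\Big)d\mu(x)\,d\mu(y).
\end{aligned}
\end{equation}
The constant that governs fine grids is
\begin{equation}\label{eq:lstar}
\lambda_*=\inf_{\varphi\ne0}\frac{\cE(\varphi,\varphi)}{\cM(\varphi,\varphi)}.
\end{equation}
By density in $L^2(\mu)$, it is enough to take $\varphi$ continuous on $[0,4]$. The form $\mathcal K(\varphi,\psi)=\iint\varphi(x)\psi(y)(x+y)^{-2}d\mu\,d\mu$ is positive semidefinite, since $(x+y)^{-2}=\int_0^\infty se^{-sx}e^{-sy}ds$. Hence
\begin{equation}\label{eq:pair}
\cE(\varphi,\psi)\ge\tfrac12\cE(\varphi,\varphi)+\tfrac12\cE(\psi,\psi)\ge\lambda_*\cM(\varphi,\psi).
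\end{equation}

\begin{lemma}\label{lem:lstar}
$0.14\le\lambda_*<0.1441$.
\end{lemma}

\begin{proof}
For any positive weight $w$,
\begin{equation}\label{eq:schur}
(\varphi(x)-\psi(y))^2\ge\Big(1-\frac{w(y)}{w(x)}\Big)\varphi(x)^2+\Big(1-\frac{w(x)}{w(y)}\Big)\psi(y)^2 .
\end{equation}
Taking $w=t^{4/3}$ and using Lemma~\ref{lem:power} gives the lower bound.

Now let $\lambda=0.1441$ and $D=1-2\lambda/(1-z)$, which exceeds $0.01$ on $(0,4)$. Then
\[
\tfrac12(\cE-\lambda\cM)(\varphi,\varphi)=\int\varphi^2Dc\,d\mu-\mathcal K(\varphi,\varphi).
\]
Put $\chi=z^{3/2}/\sqrt2$ and $\varphi=\mathbf 1_{x>\delta}\,\chi/D$. We have $\mathcal K(\varphi,\varphi)\ge2\mathcal K(\varphi,t^{3/2})-\mathcal K(t^{3/2},t^{3/2})$. By~\eqref{eq:power}, the last display is therefore at most
\[
\int t^{3/2}\chi c\,d\mu-\int_{x>\delta}\frac{\chi^2c}{D}\,d\mu .
\]
Here $c\,d\mu=\frac1{4\pi}\sqrt{1-2z^2}\,z^{-3}dz$. Substitute $s=\sqrt2z$ and let $s_0=\sqrt2(1-2\lambda)$, so that $1/D=1+(\sqrt2-s_0)/(s_0-s)$. As $\delta\to0$, the bound tends to a positive multiple of $I_1-I_2$, where
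\begin{align*}
I_1&=\sqrt2\int_0^1(1-s^2)^{-1/4}ds=\frac{\sqrt{\pi}\,\Gamma(3/4)}{\sqrt2\,\Gamma(5/4)}=1.69442\ldots,\\
I_2&=\int_0^1\frac{\sqrt{1-s^2}}{D}\,ds\\
&=\frac\pi4+(\sqrt2-s_0)\Big[1+\frac{\pi s_0}{2}-\sqrt{s_0^2-1}\,\Big(\pi-\arctan\sqrt{s_0^2-1}\Big)\Big].
\end{align*}
We have $s_0^2=1.01331848$ and $\sqrt2-s_0=0.407576\ldots$, and the bracket equals $2.23192\ldots$ Thus $I_2=1.69507\ldots>I_1$, and $\cE(\varphi,\varphi)<\lambda\cM(\varphi,\varphi)$ for small $\delta$. \qed
\end{proof}

\section{Stability constants of the discrete weak formulation of the Stokes equations}\label{sec:stokes}

We take the formulation from~\cite{source} and write it in dimension $d$. The velocity space is $V_h=D_{0,h}^d$ and the stress space is $S_h=D_h^{d\times d}$. Let $Y$ consist of $B$ and of all points $i+\bm e_k$ with $i\in B$, $1\le k\le d$. The pressure space $P_h$ consists of the functions supported in $Y$ with zero sum. It is the image of $V_h$ under the divergence, because the edges $\{i,i+\bm e_k\}$, $i\in B$, form a connected graph on $Y$. For $d=2$ it is the space $D_h^p$ of~\cite{source}.

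For $U=(\bu,\bs,p)$ and $V=(\bv,\bm\tau,q)$ in $\Uh=V_h\times S_h\times P_h$ let
\[
a(U,V)=(-\Dp\cdot\bs+\Dp p,\bv)_h+(\Dm\cdot\bu,q)_h+(\bs-\Dm\bu,\bm\tau)_h .
\]
Define $A\colon\Uh\to\Uh$ by $(AU,V)_h=a(U,V)$. The test norm is $\|V\|_{\Vh}^2=\|V\|_h^2+\|A^*V\|_h^2$. The best constants in Theorem~2 and Lemma~8 of~\cite{source} are
\[
\gamma_{N,d}=\inf_{U\ne0}\sup_{V\ne0}\frac{a(U,V)}{\|U\|_h\|V\|_{\Vh}},\qquad
\beta_{N,d}=\inf_{0\ne p\in P_h}\sup_{0\ne\bu\in V_h}\frac{(\Dm\cdot\bu,p)_h}{\|p\|_h\|\bu\|_{\nabla,h}} .
\]
We omit the index $d$ when $d=2$. We will use the increasing function
\[
\Phi(\lambda)=\big(1+(1+1/\lambda)^2\big)^{-1/2}.
\]

\begin{theorem}\label{thm:main}
Let $d=2$.
\begin{enumerate}
\item For every $N\ge2$ we have $\beta_N^2\ge0.129$ and $\gamma_N>1/9$.
\item As $N\to\infty$, $\beta_N^2\to\lambda_*$ and $\gamma_N\to\Phi(\lambda_*)$.
\item $0.1218<\Phi(\lambda_*)<0.12497$. In particular, $\gamma_N<1/8$ for all large $N$.
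\end{enumerate}
\end{theorem}

The proof is divided into five lemmas. The first holds in any dimension. For $\varepsilon\ge0$ let $b_N(\varepsilon)$ be the smallest positive $\lambda$ for which some nonzero $\bu\in V_h$ satisfies
\begin{equation}\label{eq:eig}
(\dv\bu,\dv\bv)=\lambda\big[(\nabla\bu,\nabla\bv)+\varepsilon h^2(\bu,\bv)\big]\qquad\forall\bv\in V_h .
\end{equation}
This is the squared inf-sup constant of the divergence for the velocity norm $(\|\bu\|_{\nabla,h}^2+\varepsilon\|\bu\|_h^2)^{1/2}$. It is therefore nonincreasing in $\varepsilon$, and by~\eqref{eq:basic}
\begin{equation}\label{eq:b}
b_N(0)=\beta_{N,d}^2\le1,\qquad b_N(\tfrac14)\ge\tfrac{64}{65}\,\beta_{N,d}^2 .
\end{equation}

\begin{lemma}\label{lem:gamma}
$\Phi(b_N(\frac14))\le\gamma_{N,d}\le\Phi(\beta_{N,d}^2)$.
\end{lemma}

\begin{proof}
Let $\alpha$ be the smallest singular value of $A$. The singular value decomposition gives $\gamma_{N,d}=\alpha/\sqrt{1+\alpha^2}$, which equals $\Phi(\alpha/(1-\alpha))$ when $0<\alpha<1$. Write $\mathsf G\bu=\Dm\bu$ and $\mathsf D\bu=\Dm\cdot\bu\in P_h$. Changing the signs of two components of $A$ yields the symmetric operator
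\[
\widetilde A(\bu,\bs,p)=(\mathsf G^*\bs-\mathsf D^*p,\ \mathsf G\bu-\bs,\ -\mathsf D\bu),
\]
which has the same singular values.

Let $\beta=\beta_{N,d}$, and choose $\bw$ with $\mathsf D^*\mathsf D\bw=\beta^2\mathsf G^*\mathsf G\bw$ and $\|\mathsf G\bw\|_h=1$. For $U=(\bw,(1+\beta^2)\mathsf G\bw,(1+\beta^{-2})\mathsf D\bw)$ we get $\|\widetilde AU\|_h^2=\beta^2(1+\beta^2)$ and $\|U\|_h^2\ge(1+\beta^2)^3/\beta^2$. Hence $\alpha\le\beta^2/(1+\beta^2)\le1/2$, which is the upper bound.

Next, let $\widetilde AU=\nu U$ with $U\ne0$ and $|\nu|=\alpha$. If $\nu=0$, then $\bs=\mathsf G\bu$, $\mathsf D\bu=0$ and $\mathsf G^*\mathsf G\bu=\mathsf D^*p$, which force $U=0$. So $\nu\ne0$, $\bs=\mathsf G\bu/(1+\nu)$, $p=-\mathsf D\bu/\nu$, $\bu\ne0$ and
\[
(1+\nu)^{-1}\mathsf G^*\mathsf G\bu+\nu^{-1}\mathsf D^*\mathsf D\bu=\nu\bu .
\]
For $0<\nu\le1/2$ this contradicts~\eqref{eq:basic}. Thus $\nu=-\alpha$, and the equation is~\eqref{eq:eig} with $\lambda=\alpha/(1-\alpha)$ and $\varepsilon=\alpha(1-\alpha)\le1/4$. Therefore $\alpha/(1-\alpha)\ge b_N(\frac14)$. \qed
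\end{proof}

For the rest of this section $d=2$, $0\le\varepsilon\le1/4$ and $\varepsilon_h=\varepsilon h^2$. Let $X$ be the grid without its four corners. For a function $P$ on $X$, a function $q$ on $\{0,\dots,n\}^2$ and $\bu\in V_h$, consider the perturbed Cauchy--Riemann equations
\begin{equation}\label{eq:CR}
\begin{aligned}
P_{ij}-P_{i+1,j}&=q_{ij}-q_{i,j-1}+\varepsilon_hu_1(i,j)&&(0\le i\le n,\ 1\le j\le n),\\
P_{ij}-P_{i,j+1}&=q_{i-1,j}-q_{ij}+\varepsilon_hu_2(i,j)&&(1\le i\le n,\ 0\le j\le n).
\end{aligned}
\end{equation}
The equations with $(i,j)\in B$ say exactly that
\begin{equation}\label{eq:CRweak}
(P,\dv\bv)=(q,\curl\bv)+\varepsilon_h(\bu,\bv)\qquad\forall\bv\in V_h .
\end{equation}
The remaining ones only determine $P$ on the sides $i=0$ and $j=0$.

For $1\le k\le n$ let $S_k(i)=\sqrt{2/N}\sin\frac{ik\pi}{N}$ and $C_k(i)=\sqrt{2/N}\cos\frac{(i+1/2)k\pi}{N}$. Put $S_0=0$ and $C_0=N^{-1/2}$. Then $(S_k)_{k\ge1}$ and $(C_k)_{k\ge0}$ are orthonormal bases on $\{1,\dots,n\}$ and $\{0,\dots,n\}$, and
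\begin{gather*}
S_k(i+1)-S_k(i)=a_kC_k(i),\qquad C_k(i)-C_k(i-1)=-a_kS_k(i),\\
C_k(0)=(-1)^kC_k(n)=\sqrt{\mu_k/2}.
\end{gather*}
Denote by $\hat P,\hat q,\hat u_1,\hat u_2$ the coefficients of $P|_B,q,u_1,u_2$ with respect to $S_k\otimes S_l$, $C_k\otimes C_l$, $C_k\otimes S_l$ and $S_k\otimes C_l$, respectively. Summation by parts shows that~\eqref{eq:CR} is equivalent to
\begin{equation}\label{eq:fourier}
(G_{kl},F_{kl})=\hat P_{kl}\,(a_k,a_l)+\hat q_{kl}\,(-a_l,a_k)+\varepsilon_h\hat\bu_{kl}\qquad\text{for }(k,l)\ne(0,0),
\end{equation}
where
\begin{align*}
F_{kl}&=\sqrt{\mu_l/2}\,\sum_i\big(P_{i0}-(-1)^lP_{iN}\big)S_k(i),\\
G_{kl}&=\sqrt{\mu_k/2}\,\sum_j\big(P_{0j}-(-1)^kP_{Nj}\big)S_l(j).
\end{align*}
Since $\mu^+$ and $\mu^-$ have mass one,
\begin{equation}\label{eq:parseval}
\|P\|^2=\sum_{k,l}\big(\hat P_{kl}^2+F_{kl}^2+G_{kl}^2\big).
\end{equation}

Given parities $s,s'\in\{+,-\}$, call $(\varphi,\psi)$ an \emph{admissible pair} if the following hold. The functions $\varphi$ and $\psi$ are defined on the supports of $\mu^s$ and $\mu^{s'}$. Each vanishes at $0$ if defined there. If $s=s'=-$, then $\varphi(x_1)=-\psi(x_1)$. In analogy with~\eqref{eq:forms}, and with $0/0=0$, put
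\begin{align*}
\cE_N^\varepsilon(\varphi,\psi)&=\iint\frac{(\varphi(x)-\psi(y))^2}{(x+y)(x+y+\varepsilon_h)}\,d\mu^s(x)\,d\mu^{s'}(y),\\
\cM_N^\varepsilon(\varphi,\psi)&=\iint\Big(\frac{\varphi(x)^2}{x}+\frac{\psi(y)^2}{y}\Big)\Big(1+\frac1{x+y-\varepsilon_h}\Big)d\mu^s(x)\,d\mu^{s'}(y).
\end{align*}
The point $x=y=0$ is omitted. At all other points $\varepsilon_h\le(x+y)/32$, since $x_1\ge8h^2$.

\begin{lemma}[Reduction to the boundary]\label{lem:reduce}
If $\lambda=b_N(\varepsilon)\le1/2$, then some nonzero admissible pair satisfies $\cE_N^\varepsilon\le\lambda\cM_N^\varepsilon$.
\end{lemma}

\begin{proof}
Let $\bu$ solve~\eqref{eq:eig}. Put $\Gamma=\lambda^{-1}-1\ge1$, $q=\curl\bu$ and $P=\Gamma\dv\bu$ on $Y$. By~\eqref{eq:divcurl}, equation~\eqref{eq:CRweak} holds. Testing it with $\bu$ gives $\sum_YP^2=\Gamma(\|q\|^2+\varepsilon_h\|\bu\|^2)>0$. Extend $P$ to $X$ by~\eqref{eq:CR}, and add a constant so that $F_{11}+G_{11}=0$. This is possible because $S_1>0$. The original $P$ had zero mean on $Y$, so now
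\begin{equation}\label{eq:Pbig}
\|P\|^2\ge\Gamma\big(\|q\|^2+\varepsilon_h\|\bu\|^2\big)>0 .
\end{equation}

Fix $(k,l)\ne(0,0)$ and drop these indices. Let $\rho=x_k+x_l$, $W=a_kF-a_lG$ and $Z=a_kG+a_lF$, so that $W^2+Z^2=\rho(F^2+G^2)$. By~\eqref{eq:fourier},
\[
W=\rho\hat q+\varepsilon_h\sqrt\rho\,\hat u_\perp,\qquad \rho\hat P=Z-\varepsilon_h\sqrt\rho\,\hat u_\parallel,
\]
where $\hat u_\parallel,\hat u_\perp$ are the components of $\hat\bu$ along $(a_k,a_l)$ and $(-a_l,a_k)$. The Cauchy--Schwarz inequality gives
\[
\frac{W^2}{\rho(\rho+\varepsilon_h)}\le\hat q^2+\varepsilon_h\hat u_\perp^2,\qquad
\hat P^2\le\frac{Z^2}{\rho(\rho-\varepsilon_h)}+\varepsilon_h\hat u_\parallel^2 .
\]
As $\Gamma\ge1$, we obtain
\[
\Gamma\big(\hat q^2+\varepsilon_h|\hat\bu|^2\big)-\hat P^2\ge\frac{(\Gamma+1)W^2}{\rho(\rho+\varepsilon_h)}-\frac{F^2+G^2}{\rho-\varepsilon_h}.
\]
Summing, and using~\eqref{eq:parseval} and~\eqref{eq:Pbig}, we get
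\begin{equation}\label{eq:sum}
\sum\frac{W^2}{\rho(\rho+\varepsilon_h)}\le\lambda\sum(F^2+G^2)\Big(1+\frac1{\rho-\varepsilon_h}\Big).
\end{equation}

For $k,l$ of fixed parities we can write $a_kF_{kl}=\sqrt{\mu_k\mu_l}\,\varphi(x_k)$ and $a_lG_{kl}=\sqrt{\mu_k\mu_l}\,\psi(x_l)$, and this pair is admissible. So~\eqref{eq:sum} says that the sum of $\cE_N^\varepsilon-\lambda\cM_N^\varepsilon$ over four admissible pairs is nonpositive. If all four pairs were zero, then $F=G=0$, and $\|P\|^2\le\varepsilon_h\|\bu\|^2/32$, contrary to~\eqref{eq:Pbig}. \qed
\end{proof}

\begin{lemma}[Discrete Schur estimate]\label{lem:schur}
Every admissible pair satisfies $\cE_N^0\ge0.129\,\cM_N^0$. If $N\ge5$ and the pair is supported in $[0,0.04]$, then $\cE_N^0\ge0.16\,\cM_N^0$.
\end{lemma}

\begin{proof}
Let $\Lambda=\min(\Lambda_1,0.16)$ if $N\ge5$, and $\Lambda=0.129$ if $N\le4$. Choose the weights $w_0=0$, $w_1=t_1/3$ and $w_k=t_k$ for $k\ge2$. Apply~\eqref{eq:schur} to all terms of $\cE_N^0$ with $x,y>0$, except the term $x=y=x_1$. In that term admissibility gives $(\varphi-\psi)^2=2\varphi^2+2\psi^2$. We obtain
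\[
\cE_N^0\ge\sum_{k\ge1}\mu_k\varphi(x_k)^2R_k^{s'}+\sum_{l\ge1}\mu_l\psi(x_l)^2R_l^{s},
\qquad
R_k^\pm=\sum_{(-1)^l=\pm1}\frac{\mu_l(1-w_l/w_k)}{(x_k+x_l)^2},
\]
where $R_1^-$ contains the additional term $\mu_1/(2x_1^2)$. By Lemma~\ref{lem:power}, it suffices to prove
\begin{equation}\label{eq:row}
R_k^\pm\ge\Lambda(x)\,\frac{1+m^\pm(x)}{x}\qquad\text{at }x=x_k,\quad 1\le k\le n .
\end{equation}

\begin{claim}
Inequality~\eqref{eq:row} holds for $R_k^+$ with $k\ge2$.
\end{claim}
Lemmas~\ref{lem:m}--\ref{lem:quad} give
\[
R_k^+\ge(c^+-c)+\Big(c-\frac J{t_k}\Big)\ge\frac{m^+-m}{4x}+\Lambda_1\frac{1+m}{x}\ge\Lambda\frac{1+m^+}{x}.
\]

\begin{claim}
Inequality~\eqref{eq:row} holds for $R_k^-$ with $k\ge2$.
\end{claim}
If $N\le4$, then $(N,k)$ is $(3,2)$, $(4,2)$ or $(4,3)$, and each sum has at most two terms. The values of $xR_k^-/(1+m^-)$ are $2/15$, $0.151\ldots$ and $0.139\ldots$, respectively.

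Let $N\ge5$ and $\vartheta=\pi/N$. Lemma~\ref{lem:quad} and $\mu_1w_1=2\sin\vartheta/(3N)$ give
\[
t_kR_k^-\ge t_kc-J+Q-t_k(c-c^-),
\]
where, with $\xi=x/x_1\ge2+2\cos\vartheta\ge3.618$,
\begin{align*}
N^2x^2Q&=N\sin\vartheta\,\Big[\frac{1+2\cos\vartheta}{1+\cos\vartheta}\cdot\frac{\xi}{\xi+2+\sec\vartheta}-\frac23\cdot\frac{\xi^2}{(\xi+1)^2}\Big]\\
&\ge2.938\,\frac{\xi}{\xi+2}\Big[1.447\,\frac{\xi+2}{\xi+3.237}-\frac23\Big]>0.9 .
\end{align*}
The last expression increases with $\xi$, so it is checked at $\xi=3.618$. On the other hand, Lemma~\ref{lem:m} and $2z\le\sqrt x\le k\pi/N$ give
\[
N^2x^2t_k(c-c^-)\le\pi k(1+\pi k)\cdot N\tan\tfrac{k\pi}{2N}\cdot\exp\big(-2N\arsinh\sin\tfrac{k\pi}{2N}\big).
\]
For fixed $k$ the right side decreases in $N$, because $\tan$ is convex and $\arsinh\sin$ is concave on $[0,\pi/2)$. For $k=2,3$, its values at $N=5$ are below $0.63$ and $0.42$. For $k\ge4$, its value at $N=k+1$ is at most $2k(k+1)^2(1+\pi k)e^{-1.69(k+1)}$, since $2\arsinh\sin\frac{2\pi}5>1.69$. This bound decreases in $k$ and is below $0.59$ at $k=4$. Hence $Q\ge t_k(c-c^-)$, and $R_k^-\ge c-J/t_k=\Lambda_1(1+m)/x$. It remains to use $m\ge m^-$.

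\begin{claim}
Inequality~\eqref{eq:row} holds for $k=1$.
\end{claim}
Let $\theta=\pi/(2N)$, $l\ge2$ and $L=\sin(l\theta)/\sin\theta\le l$. The classical inequality $\cos y\le(\sin y/y)^3$ on $(0,\pi/2)$ gives $\cos(l\theta)\le(L/l)^3$. Therefore
\[
\frac{Nx_1^2\mu_lw_l}{w_1(x_1+x_l)^2}=\frac{12L\cos(l\theta)\cos\theta}{(1+L^2)^2}\le\frac{12L^4}{l^3(1+L^2)^2}\le\frac{12\,l}{(1+l^2)^2}.
\]
It follows that
\[
Nx_1^2R_1^+\ge2-\sum_{\substack{2\le l\le n\\ l\ \rm even}}\frac{12\,l}{(1+l^2)^2},\qquad
Nx_1^2R_1^-\ge2-\frac{x_1}2-\sum_{\substack{3\le l\le n\\ l\ \rm odd}}\frac{12\,l}{(1+l^2)^2}.
\]
For $N\le4$ both bounds are at least $1$, whereas $\Lambda Nx_1(1+m^\pm)\le0.129\,N(x_1+1)<1$.

Let $N\ge5$. The first sum is at most $12\big(\frac2{25}+\frac4{289}+\frac18(\zeta(3)-\frac98)\big)<1.25$. The second is at most $12(\frac78\zeta(3)-1)<0.63$. So both bounds exceed $0.75$. Moreover $Nx_1\le1.91$, $N\sqrt{x_1}\le\pi$ and $\sqrt{x_1+4}\le2.094$. Also $N\eta(x_1)\ge10\arsinh\sin\frac\pi{10}>3.04$, so $T\le1.101$. By Lemma~\ref{lem:m},
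\[
Nx_1(1+m^\pm)\le\tfrac12\big(Nx_1+N\sqrt{x_1(x_1+4)}\,T\big)<4.6 .
\]
Since $0.16\cdot4.6<0.75$, the last claim and the lemma follow. \qed
\end{proof}

\begin{lemma}\label{lem:liminf}
$\liminf_{N\to\infty}b_N(\frac14)\ge\lambda_*$.
\end{lemma}

\begin{proof}
Let $\varepsilon=1/4$ and $0<\delta\le0.04$. Let $\theta(x)$ equal $0$ for $x\le\delta^2$ and $\pi/2$ for $x\ge\delta$, and be linear in $\log x$ in between. Put $\zeta_1=\cos\theta$ and $\zeta_2=\sin\theta$. If $\Psi=(\varphi,\psi)$ is admissible, so are $\Psi_j=(\zeta_j\varphi,\zeta_j\psi)$, and $\cM_N^\varepsilon(\Psi)=\cM_N^\varepsilon(\Psi_1)+\cM_N^\varepsilon(\Psi_2)$. We also have
\[
\sum_j\big(\zeta_j(x)\varphi(x)-\zeta_j(y)\psi(y)\big)^2=(\varphi(x)-\psi(y))^2+\varphi(x)\psi(y)\sum_j\big(\zeta_j(x)-\zeta_j(y)\big)^2 .
\]
The last sum is at most $\pi^2\log^2(x/y)/(4\log^2\delta)$. From $2|\varphi\psi|\le\sqrt{xy}\,(\varphi^2/x+\psi^2/y)$ and $\sqrt{xy}\log^2(x/y)\le4(x+y)$ we get
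\begin{equation}\label{eq:ims}
\cE_N^\varepsilon(\Psi)\ge\cE_N^\varepsilon(\Psi_1)+\cE_N^\varepsilon(\Psi_2)-\frac{\pi^2}{2\log^2\delta}\,\cM_N^\varepsilon(\Psi).
\end{equation}
For $N\ge5$, Lemma~\ref{lem:schur} and $\varepsilon_h\le(x+y)/32$ give
\[
\cE_N^\varepsilon(\Psi_1)\ge\tfrac{31}{33}\cdot0.16\,\cM_N^\varepsilon(\Psi_1)\ge\lambda_*\cM_N^\varepsilon(\Psi_1).
\]

To treat $\Psi_2$, let $\Theta^\pm$ be the nondecreasing maps that push $\mu$ forward to $\mu^\pm$. They tend to the identity uniformly, by weak convergence and because $\mu$ has a positive density on $(0,4)$. Compose the two functions of $\Psi_2$ with these maps, and call the result $\widetilde\Psi$. For large $N$ it vanishes on $(0,\delta^2/2)$. So wherever a numerator in the forms is nonzero, the corresponding denominators are bounded away from zero. Consequently
\[
\cE_N^\varepsilon(\Psi_2)=(1+o(1))\,\cE(\widetilde\Psi),\qquad \cM_N^\varepsilon(\Psi_2)=(1+o(1))\,\cM(\widetilde\Psi),
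\]
uniformly in $\Psi$ for fixed $\delta$. By~\eqref{eq:pair} and~\eqref{eq:ims}, every admissible pair satisfies $\cE_N^\varepsilon\ge\big(\lambda_*-o(1)-\pi^2/(2\log^2\delta)\big)\cM_N^\varepsilon$. Apply Lemma~\ref{lem:reduce} to those $N$ with $b_N(\frac14)\le1/2$, and let $\delta\to0$. \qed
\end{proof}

\begin{lemma}\label{lem:limsup}
$\limsup_{N\to\infty}\beta_N^2\le\lambda_*$.
\end{lemma}

\begin{proof}
Let $\varphi\ne0$ be continuous on $[0,4]$ and vanish near $0$. Prescribe
\[
P_{i0}=P_{0i}=0,\qquad P_{iN}=P_{Ni}=-\sum_{k\ge1}(-1)^k\frac{\sqrt{2\mu_k}}{a_k}\,\varphi(x_k)S_k(i).
\]
Then $a_kF_{kl}=(-1)^{k+l}\sqrt{\mu_k\mu_l}\,\varphi(x_k)$ and $G_{kl}=F_{lk}$. Solve~\eqref{eq:fourier} with $\varepsilon=0$ for $\hat P$ and $\hat q$, and set $\hat q_{00}=0$. The solution has $\hat P_{kl}=0$ when $kl=0$. It thus defines functions $P$ and $q$ that satisfy~\eqref{eq:CRweak}, with $P$ supported in $Y$. With $\rho=x_k+x_l$ we have $\hat q=(a_kF-a_lG)/\rho$ and $\hat P^2+\hat q^2=(F^2+G^2)/\rho$. By~\eqref{eq:parseval} and weak convergence,
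\[
\|q\|^2\to4\cE(\varphi,\varphi),\qquad\|P\|^2+\|q\|^2\to4\cM(\varphi,\varphi).
\]
Next,
\begin{equation}\label{eq:sumS}
\sum_iS_k(i)=\sqrt{2\mu_k}/a_k\ \text{ for odd }k,\qquad\sum_iS_k(i)=0\ \text{ for even }k.
\end{equation}
Therefore
\[
\Big|\sum_YP\Big|\le4\sum_{k\ge1}\frac{\mu_k|\varphi(x_k)|}{x_k}\Big(1+\sum_l\frac{\mu_l}{x_k+x_l}\Big)=O(1).
\]
Subtracting from $P$ its mean on $Y$ gives $p\in P_h$ with $\|p\|^2=\|P\|^2-O(N^{-2})$ and $(p,\dv\bv)=(q,\curl\bv)$ for all $\bv\in V_h$. By~\eqref{eq:divcurl},
\begin{align*}
(\|p\|^2+\|q\|^2)(p,\dv\bv)&=\|q\|^2(p,\dv\bv)+\|p\|^2(q,\curl\bv)\\
&\le\|p\|\,\|q\|\,(\|p\|^2+\|q\|^2)^{1/2}\|\nabla\bv\| .
\end{align*}
Hence $\beta_N^2\le\|q\|^2/(\|p\|^2+\|q\|^2)$, which tends to $\cE(\varphi,\varphi)/\cM(\varphi,\varphi)$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:reduce} and~\ref{lem:schur}, with $\varepsilon=0$, give $\beta_N^2\ge0.129$. By~\eqref{eq:b} and Lemma~\ref{lem:gamma}, $\gamma_N\ge\Phi(0.127)>1/\sqrt{80}>1/9$. Since $b_N(\frac14)\le\beta_N^2$, Lemmas~\ref{lem:liminf} and~\ref{lem:limsup} show that both tend to $\lambda_*$. Lemma~\ref{lem:gamma} then gives $\gamma_N\to\Phi(\lambda_*)$. The last part follows from Lemma~\ref{lem:lstar}, as $\Phi(0.14)=0.12189\ldots$ and $\Phi(0.1441)=0.12496\ldots$ \qed
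\end{proof}

\begin{corollary}
Let $d=2$, let $U_{\rm exact}\in\Uh$ solve the discrete problem $a(U_{\rm exact},\cdot)=\ell$, and let $\mathcal L(U)=\|a(U,\cdot)-\ell\|_{\Vh'}^2$. For all $N\ge2$ and $U\in\Uh$,
\[
\sqrt{\mathcal L(U)}\le\|U-U_{\rm exact}\|_h\le9\sqrt{\mathcal L(U)} .
\]
For every sufficiently large $N$, the upper bound fails for some $U$ if $9$ is replaced by $8$.
\end{corollary}

\begin{proof}
The lower bound holds because $a(U,V)\le\|U\|_h\|A^*V\|_h\le\|U\|_h\|V\|_{\Vh}$. The best constant in the upper bound is $1/\gamma_N$. \qed
\end{proof}

\section{Stability in arbitrary dimension}

In this section $C$ and $c_0$ denote positive absolute constants, and $C$ may change from line to line.

\begin{theorem}\label{thm:dim}
For all $d\ge2$ and $N\ge3$,
\[
\frac{c_0}{d}\le\beta_{N,d}\le\frac Cd,\qquad\frac{c_0}{d^2}\le\gamma_{N,d}\le\frac C{d^2}.
\]
\end{theorem}

For the lower bound we solve the divergence equation with free slip, and then cut off each frequency band in its own boundary layer. For a vector-valued function $F$ on $B$, let $\partial F$ collect its differences between neighbouring points of $B$. Put
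\[
\Sigma(F)=\sum_{j=1}^d\ \max_{1\le r\le n}\ \sum_{i\in B,\ i_j=r}|F(i)|^2,\qquad \delta(r)=\min(r,N-r).
\]
For a function $p$ on $Y$, let $\cN(p)=\sup_{0\ne\bv\in V_h}(p,\dv\bv)/\|\nabla\bv\|$. Adding a constant to $p$ does not change $\cN(p)$.

\begin{lemma}[Discrete trace inequalities]\label{lem:trace}
For functions $F,F_0,F_1,\dots$ on $B$,
\begin{gather}
\Sigma(F)\le\frac dn\|F\|^2+2\sqrt d\,\|F\|\,\|\partial F\|,\label{eq:trace}\\
\sum_{j=1}^d\sum_{i\in B}\Big(\sum_{m:\,2^m\ge\delta(i_j)}|F_m(i)|\Big)^2\le14\sum_m2^m\Sigma(F_m).\label{eq:layer}
\end{gather}
\end{lemma}

\begin{proof}
On a line of $n$ points, $\max|f|^2$ exceeds the mean of $|f|^2$ by at most $2\|f\|\,\|\partial f\|$. Summing over lines and directions and using the Cauchy--Schwarz inequality gives~\eqref{eq:trace}. For $r\ge1$, the same inequality gives
\[
\Big(\sum_{2^m\ge r}|F_m|\Big)^2\le(2+\sqrt2)\sum_{2^m\ge r}(2^m/r)^{1/2}|F_m|^2 .
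\]
At most two slices have $\delta(i_j)=r$, and $\sum_{r\le2^m}(2^m/r)^{1/2}\le2^{m+1}$. Since $4(2+\sqrt2)<14$, we get~\eqref{eq:layer}. \qed
\end{proof}

\begin{lemma}\label{lem:inner}
If $\sum_Bp=0$, then $\sum_Bp^2\le Cd\min(d,n)\,\cN(p)^2$.
\end{lemma}

\begin{proof}
In this proof, norms of $p$ are taken over $B$. For $0\le\nu<n$, let $\mathsf c_\nu(r)$ and $\mathsf s_\nu(r)$ be the functions $\cos\frac{(r-1/2)\nu\pi}{n}$ and $\sin\frac{r\nu\pi}{n}$, normalized on $\{1,\dots,n\}$, with $\mathsf s_0=0$. Let $\mathsf a_\nu=2\sin\frac{\nu\pi}{2n}$. For a multi-index $\nu\ne0$ put $\rho_\nu=\sum_j\mathsf a_{\nu_j}^2\ge4/n^2$. Expand $p=\sum_{\nu\ne0}p_\nu\prod_j\mathsf c_{\nu_j}(i_j)$ on $B$, and define $\bu\in V_h$ by
\[
u_k(i)=\sum_\nu p_\nu\,\frac{\mathsf a_{\nu_k}}{\rho_\nu}\,\mathsf s_{\nu_k}(i_k)\prod_{j\ne k}\mathsf c_{\nu_j}(i_j),\qquad i\in B .
\]
Then $u_k=0$ where $i_k=n$, and $\dv\bu$ equals $p$ on $B$ and zero elsewhere. For $i\in B$ let $H_{jk}(i)=u_k(i)-u_k(i-\bm e_j)$, except that $H_{jk}(i)=0$ if $j\ne k$ and $i_j=1$. Orthogonality gives
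\[
\|\partial\bu\|\le\|H\|=\|p\|,\qquad\|\bu\|^2=\sum\frac{p_\nu^2}{\rho_\nu}\le\frac{n^2}4\|p\|^2,\qquad\|\partial H\|^2,\ \|\partial p\|^2\le\sum\rho_\nu p_\nu^2 .
\]
By~\eqref{eq:trace},
\begin{equation}\label{eq:Su}
\Sigma(\bu)\le3d\,\|\bu\|\,\|p\| .
\end{equation}
So $\|\nabla\bu\|^2\le\|H\|^2+2\Sigma(\bu)\le(1+3dn)\|p\|^2$, and testing with $\bu$ gives $\|p\|^2\le Cdn\,\cN(p)^2$.

It remains to prove $\|p\|\le Cd\,\cN(p)$. Let $\kappa_0=1/224$ and $\kappa_\nu=d/n+2\sqrt{d\rho_\nu}\le3d\sqrt{\rho_\nu}$. Assign to $\nu$ the largest $m\ge1$ with $2^m\kappa_\nu\le\kappa_0$, or $m=0$ if there is none. This splits $p,\bu,H$ into parts $p^m,\bu^m,H^m$, each satisfying the relations above, with $\sum_m\|p^m\|^2=\|p\|^2$.

For $m\ge1$, inequality~\eqref{eq:trace} bounds both $2^m\Sigma(p^m)$ and $2^m\Sigma(H^m)$ by $\kappa_0\|p^m\|^2$. Let $I_m$ be the indicator of $\{i\in B:\min_j\delta(i_j)\le2^m\}$. Then~\eqref{eq:layer} gives
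\begin{equation}\label{eq:small}
\Big\|\sum_{m\ge1}I_m|p^m|\Big\|\le\frac{\|p\|}4,\qquad\Big\|\sum_{m\ge1}I_m|H^m|\Big\|\le\frac{\|p\|}4 .
\end{equation}
For every $m\ge0$, the indices assigned to $m$ satisfy $2^{m+1}\kappa_\nu>\kappa_0$. Hence $2^{-m}\|\bu^m\|\le Cd\,\|p^m\|$. By~\eqref{eq:layer} and~\eqref{eq:Su},
\begin{equation}\label{eq:large}
\sum_j\sum_{i\in B}\Big(\sum_{2^m\ge\delta(i_j)}2^{-m}|\bu^m(i)|\Big)^2\le14\sum_m2^{-m}\Sigma(\bu^m)\le Cd^2\|p\|^2 .
\end{equation}

Define $\bw\in V_h$ by
\[
w_k=\sum_m\chi_m^ku_k^m,\qquad\chi_m^k(i)=\prod_{j\ne k}\min\big(1,2^{-m}\delta(i_j)\big).
\]
Let $\chi_m$ be the same product over all $j$. On $B$ we have $\chi_0^k=1$, and $\chi_m^k=\chi_m=1$ wherever $I_m=0$. The numbers $\chi_m^k-\chi_m$ are nonnegative, and their sum over $k$ is at most one, being the probability that exactly one of $d$ independent events fails. Since $\chi_m^k$ does not depend on $i_k$, the function $\dv\bw$ is supported in $B$, where
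\[
p-\dv\bw=\sum_{m\ge1}\Big[(1-\chi_m)p^m-\sum_k(\chi_m^k-\chi_m)H_{kk}^m\Big].
\]
By~\eqref{eq:small} this has norm at most $\|p\|/2$. Hence $(p,\dv\bw)\ge\|p\|^2/2$.

For $i\in B$, the discrete product rule gives
\[
|w_k(i)-w_k(i-\bm e_j)|\le|H_{jk}(i)|+\sum_{m\ge1}I_m(i)|H_{jk}^m(i)|+\sum_{2^m\ge\delta(i_j)}2^{-m}|u_k^m(i)| .
\]
The only other nonzero differences of $w_k$ are the values $-w_k(i)$ with $i_j=n$ and $j\ne k$. They are bounded by the last sum. So~\eqref{eq:small} and~\eqref{eq:large} give $\|\nabla\bw\|\le Cd\,\|p\|$, and testing with $\bw$ completes the proof. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:dim}]
By Lemma~\ref{lem:gamma} and~\eqref{eq:b}, the ratio $\gamma_{N,d}/\beta_{N,d}^2$ lies between two positive absolute constants. It is therefore enough to estimate $\beta_{N,d}$.

Let $p\in P_h$. Add a constant on $Y$ so that $\sum_Bp=0$. This does not decrease $\|p\|$. Define $\bm g\in V_h$ by $g_k(i)=p(i+\bm e_k)-p(i)$ for $i\in B$. Then $\|\bm g\|^2=-(p,\dv\bm g)\le2\sqrt d\,\|\bm g\|\,\cN(p)$, so $\|\partial(p|_B)\|\le\|\bm g\|\le2\sqrt d\,\cN(p)$. Each point of $Y\setminus B$ has the form $i+\bm e_k$ with $i\in B$ and $i_k=n$. By~\eqref{eq:trace} and Lemma~\ref{lem:inner},
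\begin{align*}
\|p\|^2&\le\|p|_B\|^2+2\|\bm g\|^2+2\Sigma(p|_B)\\
&\le\Big(1+\frac{2d}n\Big)\|p|_B\|^2+8d\,\cN(p)^2+8d\,\|p|_B\|\,\cN(p)\le Cd^2\cN(p)^2 .
\end{align*}
This is the lower bound.

For the upper bound, let $p$ be the function $i_1$ minus its mean on $Y$. The set $Y$ contains $n^{d-1}+(d-1)n^{d-2}$ disjoint segments of $n$ points in the first direction. Hence
\[
\|p\|^2\ge n^{d-1}(n+d-1)(n^2-1)/12 .
\]
Let $L$ be the one-dimensional Dirichlet matrix, with eigenpairs $(x_k,S_k)$. Since $(p,\dv\bv)=-\sum_Bv_1$,
\[
\cN(p)^2=n^d\int_0^\infty f(s)^d\,ds,\qquad f(s)=\tfrac1n(1,e^{-sL}1).
\]
By~\eqref{eq:sumS} and $1-e^{-y}\ge y/(1+y)$,
\[
1-f(s)=\frac2n\int\frac{1-e^{-sx}}{x}\,d\mu^-(x)\ge\frac2n\int\frac{d\mu^-(x)}{x+1/s}.
\]
For $s\le4$ the right side is at least $2s/(17n)$. For $4\le s\le N^2$ we apply Lemma~\ref{lem:m} at $1/s$, where $z=(1+4s)^{-1/2}$ and $T^{-1}\ge\tanh(Nz)\ge0.45$. The right side is then at least $(0.9\sqrt s-1)/n\ge0.4\sqrt s/n$. For $s\ge N^2$ we have $f(s)\le e^{-8s/N^2}\le e^{-\sqrt s/n}$. In all cases $f(s)\le\exp(-\min(s,\sqrt s)/(9n))$. Thus
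\[
\cN(p)^2\le n^d\Big(\frac{9n}d+\frac{162\,n^2}{d^2}\Big)\le\frac C{d^2}\|p\|^2 ,
\]
and $\beta_{N,d}\le C/d$. \qed
\end{proof}

\section{Conclusions}

For the planar Stokes formulation of CRVPINN, the distance to the discrete solution never exceeds nine times the square root of the loss, and nine is the smallest integer with this property. The best factor on a given grid converges to $1/\Phi(\lambda_*)$, which lies between $8.002$ and $8.205$. In dimension $d$ the best factor has order $d^2$ for every $N\ge3$. We have not found a closed form for $\lambda_*$. We also leave open whether $\gamma_N\ge\Phi(\lambda_*)$ for every $N$, and which grid is the first with $\gamma_N<1/8$.

\end{document}
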